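# Sharp Sobolev thresholds for the tangential cone condition in reaction law discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rough a reaction law may be if the tangential cone condition is to hold for its identification from one fully observed solution of a semilinear heat equation, with smooth data and zero boundary values. The law is sought in $H^s(\mathbb R)$, which contains non-Lipschitz functions when $s\le 3/2$. The answer depends on the spatial critical points of the exact state. Suppose that none of them lies on the boundary at the initial time. Then the condition holds locally for $s\ge5/4$ if the time derivative or the Hessian is nonzero at each of them, for $s\ge1$ if the time derivative is nonzero, and, in one space dimension, for $s>3/4$ if both are. In these ranges the equation is uniquely solvable near the exact law, the forward map is continuously differentiable, and Landweber iteration converges locally. Already in one dimension, none of the exponents $3/2$, $5/4$, $1$, $3/4$ can be lowered. The endpoint $s=3/4$ is left open.

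## 1 Introduction

We consider the reaction-diffusion equation

$$
u_t-\Delta u+\Pi(u)=\phi\ \text{ in }Q=(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0. \tag{1}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded smooth domain, $\phi\in C^\infty(\overline Q)$, and $u_0\in C^\infty(\overline\Omega)$ vanishes on $\partial\Omega$. The reaction law $\Pi$ is to be recovered from a measurement of $u$ in $L^2(Q)$. We write $G(\Pi)=u$ for the forward map, $\Pi_\dagger$ for the exact law and $u^\dagger$ for the exact state.

Convergence of Landweber iteration [3, 4] and of its bi-level versions [1, 2] rests on the *tangential cone condition*

$$
\|G(\widetilde\Pi)-G(\Pi)-G'(\Pi)(\widetilde\Pi-\Pi)\|_{L^2(Q)}\le\eta\,\|G(\widetilde\Pi)-G(\Pi)\|_{L^2(Q)}. \tag{2}
$$

Nguyen [1] takes the parameter space $X=H^s(\mathbb R)$ with $s>1$ and verifies (2) for $\widetilde\Pi=\Pi_\dagger\in W^{2,\infty}$. The exponent $s$ is part of the algorithm, since every update is filtered by the Fourier multiplier $(1+|\omega|^2)^{-s}$. The verification uses the embedding $X\hookrightarrow W^{1,\infty}$, which holds only for $s>3/2$. This raises the question studied here: *for which $s$ is (2) actually true?*

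For $s\le3/2$ even the definition of $G$ is in doubt, as non-Lipschitz laws can produce several solutions [5]. The cone conditions and reconstruction results in [6–8] work with Lipschitz or smoother nonlinearities. The closest work on rough laws is that of Christof and Kowalczyk [9], who treat monotone $H^1_{\rm loc}$ laws in an elliptic equation. Their Fréchet differentiability theorem concerns laws whose derivative is a bounded regulated function. Earlier, Rösch [10] used strict monotonicity in time to differentiate with respect to a Lipschitz boundary law. Transversality as a source of uniqueness appears in [11]. We know of no verification of (2) on a ball that contains non-Lipschitz laws.

**Contribution.** We determine four thresholds (Theorems 1–3). In the last three rows of the table, $\nabla u_0\ne0$ on $\partial\Omega$ is also assumed. The failures are proved for smooth $\Pi_\dagger$.

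| Condition wherever $\nabla u^\dagger=0$ | (2) holds for | (2) fails for | States for which failure is proved |
|---|---|---|---|
| none | $s>3/2$ | $s\le3/2$ | those with a level set of positive measure |
| $u_t^\dagger\ne0$ or $\nabla^2u^\dagger\ne0$ | $s\ge5/4$ | $s<5/4$ | steady states, $d=1$ |
| $u^\dagger_t\ne0$ | $s\ge1$ | $s<1$ | those independent of $x$ on an open set |
| $d=1$, $u_t^\dagger u^\dagger_{xx}\ne0$ | $s>3/4$ | $s<3/4$ | all |

The positive entry of the first row is essentially the result of [1]. All positive results require only $\Pi_\dagger\in H^s$, and include uniqueness for (1) and differentiability of $G$.

The last row is the main result. For $s<1$ the potential $\Pi'(u)$ is merely a distribution. The cone condition then comes from a cancellation between the two terms of the second variation.

**Outline.** Section 2 constructs the forward map for rough laws. Section 3 proves the thresholds and their sharpness. Section 4 applies them to Landweber iteration, and Section 5 lists what remains open.

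#### Function space and notation

- $X=H^s(\mathbb R)$ with $s>1/2$, and $B_R$ is the open ball in $X$ around $\Pi_\dagger$. A law is *smooth* if it lies in every $H^k(\mathbb R)$.
- $Q_t=(0,t)\times\Omega$ and $\Sigma=\{0\}\times\partial\Omega$. We write $\|\cdot\|_q$ for the norm of $L^q(Q)$, and $\|\cdot\|=\|\cdot\|_2$.
- $\mathcal H=\partial_t-\Delta$ and $\mathcal H^*=-\partial_t-\Delta$. The inverse $\mathcal H^{-1}$ carries zero initial and boundary values. It maps $L^2(Q)$ into $\mathcal W=H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$.
- $\delta_\tau f(t)=f(t+\tau)-f(t)$ on $Q_{T-\tau}$, and $[f]_{\theta,q}=\sup_\tau\tau^{-\theta}\|\delta_\tau f\|_q$.
- The cone condition *holds in $H^s$* if for every $\eta>0$ there is $R>0$ such that (1) has a unique weak solution for each $\Pi\in B_R$, the map $G:B_R\to L^2(Q)$ is $C^1$, and (2) is true for all $\Pi,\widetilde\Pi\in B_R$.
- It *fails in $H^s$* if for every $\eta<1$ and $R>0$, (2) is violated by $\widetilde\Pi=\Pi_\dagger$ and some smooth $\Pi\in B_R$.

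## 2 The rough reaction framework

For smooth laws, the state and its variations with respect to the law exist classically and are smooth on $\overline Q\setminus\Sigma$. We first record the bounds that survive for rough laws. Fix $0<\alpha<\min\{1,s-1/2\}$.

**Lemma 1 (State regularity).** *Equation (1) is solvable for every $\Pi\in X$. For $\Pi\in B_1$, all solutions are uniformly bounded in $W^{1,2}_q(Q)$ for each $q<\infty$, and in $C^{1+\alpha/2,2+\alpha}$ on each compact subset of $\overline Q\setminus\Sigma$. If $d=1$, then also*

$$
\|u_t\|_\infty+\|u_{xx}\|_\infty+[u_x]_{1/2,\infty}+[u_x]_{(1+\alpha)/2,2}\le C, \tag{3}
$$

$$
\|\partial_x^2\mathcal H^{-1}\xi(u)\|_\infty\le C\|\xi\|_X\qquad(\xi\in X). \tag{4}
$$

*Proof.* Elements of $X$ are bounded and $\alpha$-Hölder. Existence follows from Schauder's fixed point theorem, and the first bound from $L^q$ theory. Thus $\Pi(u)$ and $\xi(u)$ lie in $C^{\alpha/2,\alpha}(\overline Q)$, and local Schauder estimates apply [12, Chapter IV].

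Let $d=1$ and $f\in C^{\alpha/2,\alpha}(\overline Q)$. Let $\ell(x)$ be the affine function equal to $f(0,\cdot)$ on $\partial\Omega$. Then $f-\ell$ satisfies the compatibility condition, so $\mathcal H^{-1}(f-\ell)\in C^{1+\alpha/2,2+\alpha}(\overline Q)$. The function $v=\mathcal H^{-1}\ell$ has $v_t=e^{t\Delta}\ell$. Hence $v_t$ and $v_{xx}$ are bounded, $|v_{tx}|\le Ct^{-1/2}$, and $v_{tx}\in L^2(Q)$. Taking $f=\phi+u_0''-\Pi(u)$ gives (3), and $f=\xi(u)$ gives (4). ∎

#### Main assumptions

Fix $\Pi_\dagger\in X$ and a solution $u^\dagger$, which is not assumed to be unique. Each of the following alternatives includes the requirement $\nabla u_0\neq0$ on $\partial\Omega$.

- **A.1** At every point of $\overline Q$ where $\nabla u^\dagger=0$, we have $u^\dagger_t\ne0$ or $\nabla^2u^\dagger\ne0$.
- **A.2** At every such point, $u_t^\dagger\ne0$.
- **A.3** We have $d=1$, and $u_t^\dagger u_{xx}^\dagger\ne0$ at every such point.

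We cover $\overline Q$ by the relative interiors of finitely many compact *cells*. On each cell, specified derivatives of $u^\dagger$ have a fixed sign and modulus at least $2c>0$.

Under A.1 or A.2, a cell is a union of parallel segments of equal length. Their direction $e$ is temporal or spatial, and is transversal to the lateral boundary if the cell meets it. The specified derivative is $\partial_e$, or possibly a spatial $\partial_e^2$ under A.1.

Under A.3 the cells are rectangles. On *regular* cells the specified derivative is $\partial_x$. On *critical* cells, which avoid the lateral boundary, both $\partial_t$ and $\partial_x^2$ are specified. In all cases, only cells defined by a first spatial derivative meet $\Sigma$.

Let $\mathcal N$ be the convex set of functions that obey the bounds on $u$ in Lemma 1 and the cell inequalities with $c$ in place of $2c$. When no assumption is imposed, there are no cells.

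We shall use one elementary fact. Suppose $U''\le-c$ on an interval, and put $\sigma=(\max U-U)^{1/2}$. Then $U$ is monotone on each side of its maximum, and integrating $(U'^2)'=2U'U''$ gives

$$
|U'|\ge\sqrt{2c}\,\sigma,\qquad |\sigma'|\ge\sqrt{c/2}. \tag{5}
$$

The case $U''\ge c$ is symmetric.

Let $M$ be the space of functions vanishing at $t=0$, with one of the norms

$$
\|f\|_{H^1(Q)}\qquad\text{or, if }d=1,\qquad\|f\|_\infty+\|f_t\|+\|f_x\|_4 .
$$

In both cases $\mathcal H^{-1}:L^2(Q)\to M$ is bounded. Put $K_{\zeta,u}f=\mathcal H^{-1}(\zeta'(u)f)$.

**Proposition 1 (Forward map).** *Suppose that*

$$
\|K_{\zeta,u}f\|_M\le C\|\zeta\|_X\|f\|_M\qquad\text{for smooth }\zeta,\ u\in\mathcal N,\ f\in M, \tag{6}
$$

*and that the same holds, with some constant, on every shorter time interval with the cells truncated. Then for small $R$, equation (1) has a unique solution $u=G(\Pi)$ for each $\Pi\in B_R$. It belongs to $\mathcal N$ and depends continuously on $\Pi$ in $C(\overline Q)$. The operators $I+K_{\Pi,u}$ are uniformly invertible on $M$, and $G$ is $C^1$ with*

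$$
G'(\Pi)\xi=-(I+K_{\Pi,u})^{-1}\mathcal H^{-1}\xi(u). \tag{7}
$$

*Proof. Step 1.* For smooth $\zeta$ we have $\|K_{\zeta,u}-K_{\zeta,v}\|_{M\to M}\le C\|\zeta''\|_{L^\infty}\|u-v\|_\infty$. By (6) and density, $K$ extends to a norm-continuous map on $X\times(\mathcal N,\|\cdot\|_\infty)$. Set
$$K_{\zeta,u,v}=\int_0^1K_{\zeta,u+\vartheta(v-u)}\,d\vartheta .$$

A function in $M(Q_t)$ can be extended by even reflection at $t$ and by zero after $2t$. By causality, (6) therefore holds for $u\in\mathcal N$ on all $Q_t$ with a common constant. Given $\varepsilon>0$, split $\Pi\in B_R$ into a fixed smooth approximation of $\Pi_\dagger$ and a small remainder. For small $R$ this gives

$$
\|K_{\Pi,u,v}f\|_{M(Q_t)}\le\varepsilon\|f\|_{M(Q_t)}+C_\varepsilon\|f\|_{L^2(Q_t)}. \tag{8}
$$

Take $\varepsilon=1/2$, and let $(I+\vartheta K_{\Pi,u,v})f=g$ with $\vartheta\in[0,1]$. Then
$$T^{-1/2}\|f(t)\|_{L^2(\Omega)}\le\|f\|_{M(Q_t)}\le2\|g\|_M+C\|f\|_{L^2(Q_t)} .$$
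Gronwall's inequality yields $\|f\|_M\le C\|g\|_M$. The method of continuity gives uniform invertibility.

*Step 2.* If $u,v\in\mathcal N$ solve (1) with the laws $\Pi$ and $\Pi+\xi$ in $B_R$, then

$$
v-u=-(I+K_{\Pi+\xi,u,v})^{-1}\mathcal H^{-1}\xi(u). \tag{9}
$$

In particular, solutions in $\mathcal N$ are unique.

Let $v$ be any solution for $\Pi_\dagger$, and let $t_0$ be the last time up to which $v=u^\dagger$. The specified derivatives of $v$ and $u^\dagger$ agree at $t_0$. If $t_0<T$, then $v$ satisfies the cell inequalities up to some $t_1>t_0$. Uniqueness in $\mathcal N$ on $(0,t_1)$ gives a contradiction. Hence $v=u^\dagger$.

If $\Pi_n\to\Pi_\dagger$, Lemma 1 and compactness now show that any corresponding solutions converge to $u^\dagger$, uniformly together with the specified derivatives. So all solutions lie in $\mathcal N$ when $R$ is small.

*Step 3.* By (9), $\|v-u\|_M\le C\|\xi\|_X$. The uniform Hölder bounds then give continuity in $C(\overline Q)$. Fréchet differentiability and (7) follow from (9) and the continuity of $K$. The derivative is continuous because $\|\xi(u)-\xi(v)\|_\infty\le C\|\xi\|_X\|u-v\|_\infty^\alpha$. ∎

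The proofs of (6) below do not depend on the direction of time. Step 1 thus also applies to the adjoint problem with zero boundary values:

$$
\mathcal H^*z+\Pi'(u)z=g,\quad z(T)=0\qquad\Longrightarrow\qquad\|z\|_M\le C\|g\|. \tag{10}
$$

## 3 The cone condition below the Lipschitz scale

### 3.1 Averaging effect

A nondegenerate state stays near any single value only on a small set. Composition with it therefore averages the singularities of $\Pi'$.

**Theorem 1 (Thresholds $3/2$, $5/4$ and $1$).** *In every dimension, the cone condition holds in $H^s$ if $s>3/2$, or if $s\geq5/4$ and A.1 holds, or if $s\ge1$ and A.2 holds.*

*Proof. Step 1.* We claim that for smooth $\zeta$ and $u\in\mathcal N$,

$$
\|\zeta'(u)f\|\le C\|\zeta\|_X\|f\|_{H^1(Q)}. \tag{11}
$$

This is clear for $s>3/2$. Otherwise let $U$ be the restriction of $u$ to a segment of a cell. If $|U'|\ge c$, then $\int|\zeta'(U)|^2\le c^{-1}\|\zeta'\|^2_{L^2(\mathbb R)}$. If $|U''|\ge c$ and $U_*$ is the extreme value used in (5), the fractional Hardy inequality gives
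$$
\int|\zeta'(U)|^2\le C\int_{\mathbb R}\frac{|\zeta'(y)|^2}{|y-U_*|^{1/2}}\,dy\le C\|\zeta'\|_{H^{1/4}}^2 .
$$
On each segment, $\sup f^2\le C\int(f^2+|\partial_ef|^2)$. Integrating over the segments proves (11).

Proposition 1 now applies with the $H^1(Q)$ norm. By the density argument used there, $\zeta'(u)$ depends continuously on $(\zeta,u)\in X\times\mathcal N$ as a multiplier from $H^1(Q)$ to $L^2(Q)$.

*Step 2.* Let $u=G(\Pi)$, $w=G(\widetilde\Pi)-u$ and $W=w-G'(\Pi)(\widetilde\Pi-\Pi)$. Then
$$
\mathcal HW+\Pi'(u)W=\kappa w,\qquad \kappa=\Pi'(u)-\int_0^1\widetilde\Pi'(u+\vartheta w)\,d\vartheta .
$$
The multiplier norm of $\kappa$ is at most some $\varepsilon(R)$ that tends to zero with $R$. Let $z$ solve (10) with $g=W$. Then $\|W\|^2=\int_Q\kappa zw\le C\varepsilon(R)\|W\|\|w\|$, which is (2). ∎

### 3.2 Smoothing effect

In Sections 3.2 and 3.3 we assume A.3 and $s>3/4$. We take $\alpha=1/4$ and use the second norm on $M$.

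Let $\zeta=\sum\zeta_\lambda$, $\lambda=1,2,4,\dots$, be a Littlewood–Paley decomposition, and put $\omega_\lambda=(u_x^2+1/\lambda)^{-1}$.

**Lemma 2 (Level sets).** *Let $u\in\mathcal N$ and $\|\zeta\|_X\le1$, and let $k$ be $\zeta_\lambda$ or $\zeta_\lambda'/\lambda$. For $2\le q<\infty$ and $\gamma\ge1/2$,*

$$
\|k(u)\omega_\lambda^\gamma\|_q\le C\lambda^{\gamma+\frac12-\frac3{2q}-s},\qquad \sup_t\|k(u(t))\|_{L^2(\Omega)}\le C\lambda^{\frac14-s}. \tag{12}
$$

*Proof.* Bernstein's inequality gives $\|k\|_{L^q(\mathbb R)}\le C\lambda^{1/2-1/q-s}$ for $2\le q\le\infty$. On a regular cell $\omega_\lambda$ is bounded, and we substitute $y=u$ in the $x$-integral.

On a critical cell, say with $u_{xx}\le-c$, let $m(t)$ be the spatial maximum of $u$ over the cell. It is monotone with $|m'|\ge c$. By (5),
$$
\iint|k(u)|^q\omega_\lambda^{\gamma q}\le C\int_0^\infty\!\!\int\frac{|k(m(t)-\sigma^2)|^q}{(\sigma^2+1/\lambda)^{\gamma q}}\,dt\,d\sigma\le C\lambda^{\gamma q-\frac12}\|k\|_{L^q}^q .
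$$
For fixed $t$, splitting at $\sigma=\lambda^{-1/2}$ gives
$$\int_0^\infty k(m(t)-\sigma^2)^2d\sigma\le\lambda^{-1/2}\|k\|_{L^\infty}^2+\lambda^{1/2}\|k\|_{L^2}^2 .$$
Both estimates follow. ∎

We now fix exponents $q$, $r$, $\theta$ with
$$
q>6,\qquad 1-\frac3{2q}<s,\qquad\frac1r=\frac12-\frac1q,\qquad\frac12<\theta<\min\Big\{\frac58,\ s-\frac14,\ \frac3{2r}\Big\}.
$$
This is possible because $s>3/4$ and $2<r<3$.

The next two lemmas use two known devices: writing a singular potential in divergence form, as in [13], and obtaining maximal regularity from slightly more than half a time derivative, as in [14].

**Lemma 3 (Splitting the potential).** *For smooth $\zeta$ and $u\in\mathcal N$, we have $\zeta'(u)=F_x+V$ with*
$$\|V\|+\|F\|_q+[F]_{\theta,2}\le C\|\zeta\|_X .$$

*Proof.* Let $\|\zeta\|_X=1$ and $b(y)=y/(y^2+1/\lambda)$. Then $|b(u_x)|\le\omega_\lambda^{1/2}$ and $|b'(u_x)|\le\omega_\lambda$. Direct differentiation gives $\zeta_\lambda'(u)=\partial_xF_\lambda+V_\lambda$, where
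$$
F_\lambda=\zeta_\lambda(u)b(u_x),\qquad V_\lambda=\lambda^{-1}\zeta_\lambda'(u)\omega_\lambda-\zeta_\lambda(u)b'(u_x)u_{xx}.
$$
By (12),
$$\|V_\lambda\|\le C\lambda^{\frac34-s},\qquad\|F_\lambda\|_q\le C\lambda^{1-\frac3{2q}-s},\qquad\|F_\lambda\|\le C\lambda^{\frac14-s}.$$
For $\tau\ge1/\lambda$, the last bound gives $\|\delta_\tau F_\lambda\|\le C\tau^\theta\lambda^{\theta+1/4-s}$.

For $\tau<1/\lambda$, (3) shows that $u_x$ varies by at most $C\lambda^{-1/2}$ on $[t,t+\tau]$. So $\omega_\lambda$ varies by a bounded factor, and
$$
|\delta_\tau F_\lambda|\le C\int_t^{t+\tau}|\zeta_\lambda'(u)|\,\omega_\lambda^{1/2}\,dt'+C|\zeta_\lambda(u)|\,\omega_\lambda|\delta_\tau u_x| .
$$
The first term has $L^2$ norm at most $C\tau\lambda^{5/4-s}\le C\tau^\theta\lambda^{\theta+1/4-s}$. The second has norm at most $C\tau^{5/8}\lambda^{3/4-s}$. Indeed, on critical cells we use (12) and the interior bound $|\delta_\tau u_x|\le C\tau^{5/8}$. On regular cells we use $|\zeta_\lambda(u)|\omega_\lambda\le C\lambda^{1/2-s}$ and (3).

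All the resulting powers of $\lambda$ are negative, so we may sum over $\lambda$. ∎

Let $a_n$ be the Dirichlet eigenvalues of $-\partial_x^2$, and let $w_n(t)$ denote the coefficients of $w$ in the orthonormal sine basis. Define
$$
\|w\|_E^2=\sum_n\Big(\|\dot w_n\|_{L^2(0,T)}^2+a_n\|w_n\|^2_{L^\infty(0,T)}\Big),\qquad \|f\|_\sharp=\|f\|_\infty+\|f_x\|_r+[f]_{\theta,r}.
$$
The first norm controls $\|w_t\|$, $\sup_t\|w_x(t)\|_{L^2(\Omega)}$ and $\|w\|_\infty$. Interpolating $\delta_\tau f$ between $L^2$ and $L^\infty$ gives $\|f\|_\sharp\le C\|f\|_M$, since $\theta<2/r$.

**Lemma 4 (Rough linearization).** *For smooth $\zeta$, $u\in\mathcal N$ and $\|f\|_\sharp<\infty$,*

$$
\|K_{\zeta,u}f\|_E+\|\partial_xK_{\zeta,u}f\|_4\le C\|\zeta\|_X\|f\|_\sharp. \tag{13}
$$

*In particular, (6) holds and Proposition 1 applies.*

*Proof.* Write $\zeta'(u)f=\Phi_x+\Theta$ with $\Phi=Ff$ and $\Theta=Vf-Ff_x$. By Lemma 3 and Hölder's inequality,
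$$\|\Theta\|+\|\Phi\|_4+[\Phi]_{\theta,2}\le C\|\zeta\|_X\|f\|_\sharp .$$
The modewise energy identity shows that $\mathcal H^{-1}$ maps $L^2(Q)$ boundedly into $E$. It also maps into $M$, so $\Theta$ is dealt with.

Let $w=\mathcal H^{-1}\Phi_x$. Reflection to a periodic problem and maximal $L^4$ regularity give $\|w_x\|_4\le C\|\Phi\|_4$. Moreover, $\dot w_n+a_nw_n=-\sqrt{a_n}\,\Phi_n$, where the $\Phi_n$ are cosine coefficients. For $1/2<\theta'<\theta$ we have
$$\sum_n\|\Phi_n\|^2_{H^{\theta'}(0,T)}\le C\big(\|\Phi\|+[\Phi]_{\theta,2}\big)^2 .$$

Extend $\Phi_n$ to $H^{\theta'}(\mathbb R)$, and let $v_n$ be the bounded solution on the whole line. Then $\sqrt{a_n}\|v_n\|_{L^\infty}\le\|\Phi_n\|_{L^\infty}$. Since $a_n\omega^2/(\omega^2+a_n^2)\le|\omega|$, Plancherel's theorem gives $\|\dot v_n\|_{L^2}\le\|\Phi_n\|_{H^{1/2}}$. Finally, $w_n=v_n-e^{-a_nt}v_n(0)$, and the correction contributes at most $2a_nv_n(0)^2$ to the squared $E$ norm. Summing over $n$ proves (13). ∎

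**Lemma 5 (Velocity of the state).** *Uniformly for smooth $\Pi\in B_R$, the state satisfies $\|u_t\|_\sharp\le C$. On critical cells, $|u_{tt}|+u_{tx}^2\le Ct^{-7/8}+k$ for a function $k$ with $\|k\|\le C$.*

*Proof.* Put $h_0=u_0''+\phi(0)-\Pi(u_0)$ and $h^0=e^{t\Delta}h_0$. Differentiating Duhamel's formula gives $u_t=h^0+h^1$, where $h^1\in M$ and
$$(I+K_{\Pi,u})h^1=\mathcal H^{-1}\phi_t-K_{\Pi,u}h^0 .$$

By (12), $\Pi_\lambda(u_0)$ has norm $O(\lambda^{1/4-s})$ in $L^2(\Omega)$ and $O(\lambda^{5/4-s})$ in $H^1(\Omega)$. Thus $h_0$ is bounded in $H^{1/2}(\Omega)$, and hence in the domain of $(-\Delta)^{\gamma/2}$ for every $\gamma<1/2$. It is also bounded in $C^{1/4}(\overline\Omega)$. Consequently,
$$
\|h^0_x(t)\|_{L^2(\Omega)}^2\le Ct^{\gamma-1},\qquad|h^0_x|\le Ct^{-1/2},\qquad\|\delta_\tau h^0\|^2\le C\tau^{1+\gamma},\qquad|h^0|\le C.
$$
Choose $\gamma>r\theta-1$, which also gives $\gamma>r/2-1$. Interpolation yields $\|h^0\|_\sharp\le C$, and then $\|h^1\|_M\le C$ by (13).

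Away from the lateral boundary, the $C^{1/4}$ bound and the heat kernel give $|h^0_t|+|h^0_x|^2\le Ct^{-7/8}$. Take $k=|h^1_t|+2|h^1_x|^2$. ∎

### 3.3 Cancellation effect

To obtain (2), we bound the second variation by the data norm of the first variation. This takes an interpolation inequality and an algebraic identity.

**Lemma 6 (Interpolation).** *For small $R$, smooth $\Pi\in B_R$ and smooth $\xi$, the function $p=G'(\Pi)\xi$ satisfies*

$$
|||p|||^2:=\|p\|_M^2+\int_Qt^{-7/8}p_x^2\le C\|\xi\|_X\|p\|. \tag{14}
$$

*Proof.* Let $\|\xi\|_X=1$, so that $\|p\|\le C$. Put
$$f=\xi(u),\qquad p^0=-\mathcal H^{-1}f,\qquad p^1=-K_{\Pi,u}p,\qquad\varrho=\|p^1\|_E+\|p^1_x\|_4 .$$
Then $p=p^0+p^1$. Splitting $\Pi$ as for (8) and using (13), we get $\varrho\le\varepsilon\|p\|_M+C_\varepsilon\|p\|$ for small $R$. It therefore suffices to prove

$$
|||p|||\le C\big(\|p\|^{1/2}+\varrho\big) \tag{15}
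$$

with a constant that does not grow as $R$ decreases.

*Step 1.* Integration by parts gives
$$\int_Q(p^0_x)^4=-3\int_Qp\,(p^0_x)^2p^0_{xx}-\int_Q(p^0_x)^3p^1_x .$$
By (4), $\|p^0_x\|_4^2\le C\|p\|+\varrho\|p_x^0\|_4$. Hence $\|p_x\|_4\le C(\|p\|^{1/2}+\varrho)$.

*Step 2.* An initial layer prevents a direct bound on $p^0_{tt}$. We instead construct a splitting $p=\bar p+\tilde p$ with

$$
\|\bar p_{tt}\|+\|\bar p_{xx}/t\|\le C,\qquad\|\tilde p\|_E^2\le C(\|p\|+\varrho^2). \tag{16}
$$

By (12), $\|\xi_\lambda(u(t))-\xi_\lambda(u_0)\|_{L^2(\Omega)}\le C\lambda^{1/4-s}\min\{1,\lambda t\}$. Thus $\|(f-f(0))/t\|\le C\sum\lambda^{3/4-s}\le C$. The numbers
$$D_n=|f_n(0)|+\|(f_n-f_n(0))/t\|_{L^2(0,T)}$$
therefore satisfy $\sum D_n^2\le C$.

Write $p^0=g+\ell$, where
$$g=-\mathcal H^{-1}(f-f(0)),\qquad\ell_n(t)=-f_n(0)\,\frac{1-e^{-a_nt}}{a_n}.$$
Since $g_t=-K_{\xi,u}u_t$, Lemmas 4 and 5 give $\|g_{tt}\|\le C$. Duhamel's formula and Young's convolution inequality give $\|a_ng_n/t\|_{L^2}\le D_n$.

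For $f_n(0)\neq0$, define $\tau_n\in(0,T]$ by
$$\sqrt{\tau_n}=c_0|f_n(0)|/D_n,\qquad c_0=\min\{1/8,\sqrt T\}.$$
If $\tau_n<1/a_n$, then
$$\|\ddot\ell_n\|_{L^2}+\|a_n\ell_n/t\|_{L^2}\le C\sqrt{a_n}\,|f_n(0)|\le CD_n .$$
Let $\bar p$ be the sum of $g$ and these modes of $\ell$. It satisfies the first bound in (16).

If $\tau_n\ge1/a_n$, we use $\ell_n=p_n-g_n-p^1_n$ on $(0,\tau_n)$:
$$
\frac{|f_n(0)|\sqrt{\tau_n}}{4a_n}\le\|\ell_n\|_{L^2(0,\tau_n)}\le\|p_n\|_{L^2}+\frac{\tau_nD_n}{a_n}+\sqrt{\tau_n}\,\|p^1_n\|_{L^\infty}.
$$
The middle term on the right is at most half the left side. Absorb it, multiply by $|f_n(0)|/\sqrt{\tau_n}$, and apply Young's inequality. This gives
$$
f_n(0)^2/a_n\le CD_n\|p_n\|_{L^2}+Ca_n\|p_n^1\|^2_{L^\infty}.
$$
The mode $\ell_n$ contributes at most $2f_n(0)^2/a_n$ to the squared $E$ norm. Since $\tilde p=p-\bar p$ consists of $p^1$ and these modes, summation proves the second bound in (16).

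*Step 3.* For $\tau\le T/2$, compare $\bar p_t$ with a difference quotient of $\bar p=p-\tilde p$. Use forward differences on $(0,T/2)$ and backward differences on $(T/2,T)$. This gives
$$\|p_t\|\le C\big(\tau+\|p\|/\tau+\|\tilde p_t\|\big),$$
and we choose $\tau=\min\{T/2,\|p\|^{1/2}\}$.

For the weighted term, integration by parts in $x$ yields
$$
\|p_x(t)\|^2_{L^2(\Omega)}\le2\|p(t)\|_{L^2(\Omega)}\|\bar p_{xx}(t)\|_{L^2(\Omega)}+\|\tilde p\|_E^2 .
$$
Multiply by $t^{-7/8}$, integrate, and use (16).

Finally, $\|p\|_\infty\le C(\|p\|+\|p_t\|+\|p_x\|_4)$. Indeed, the mean oscillation of $p$ on a $\tau\times\tau^{3/5}$ rectangle is at most $C\tau^{1/5}(\|p_t\|+\|p_x\|_4)$, which is summable over dyadic $\tau$. This proves (15). ∎

**Lemma 7 (Second variation).** *In the setting of Lemma 6, $\|G''(\Pi)(\xi,\xi)\|\le C|||p|||^2$.*

*Proof.* Let $\mathcal L=\mathcal H+\Pi'(u)$. Then
$$\mathcal LG''(\Pi)(\xi,\xi)=-N,\qquad N=2\xi'(u)p+\Pi''(u)p^2 .$$
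Let $z$ solve (10) with $g\in C_c^\infty(Q)$, and let $Z=\chi z$, where $\chi$ belongs to a partition of unity subordinate to the cells. Then $\|Z\|_M+\|\mathcal L^*Z\|\le C\|g\|$. By duality it suffices to prove

$$
\Big|\int_QZN\Big|\le C|||p|||^2\big(\|Z\|_M+\|\mathcal L^*Z\|\big). \tag{17}
$$

We may assume that $Z$ vanishes near $\Sigma$. Indeed, $Z_x$ is bounded and $Z=0$ on the lateral boundary, so cutting off $Z$ at parabolic distance $\rho$ from $\Sigma$ gives convergence in $\mathcal W$ as $\rho\to0$.

*Step 1.* Put $D=\partial_x$ on a regular cell and $D=\partial_t$ on a critical cell. Then $h=Du$ satisfies $c\le|h|\le C$ and $\mathcal Lh=D\phi$. As in the classical ground state substitution, let $\beta=p/h$. Since $\mathcal Lp=-\xi(u)$, the chain rule for $h\beta^2=p^2/h$ gives
$$
\mathcal L(h\beta^2)=-2\beta\,\xi(u)-\beta^2D\phi-2h\beta_x^2 .
$$
Applying $D$ produces both terms of $N$:
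$$
N=-\mathcal LD(h\beta^2)-2\xi(u)D\beta-D\big(\beta^2D\phi+2h\beta_x^2\big).
$$
Substitute $-\xi(u)=\mathcal L(h\beta)=\beta D\phi+h\beta_t-h\beta_{xx}-2h_x\beta_x$ and collect derivatives:
$$
\begin{aligned}
N={}&-\mathcal LD(h\beta^2)-2\partial_x(h\beta_xD\beta)-D(h\beta_x^2)+N_0,\\
N_0={}&2h\beta_tD\beta-2h_x\beta_xD\beta-(Dh)\beta_x^2-\beta^2D^2\phi .
\end{aligned}
$$
The function $\beta$ vanishes at $t=0$, $Z$ vanishes at $t=T$, and both vanish on the lateral boundary. Hence

$$
\int_QZN=\int_Q\Big(-D(h\beta^2)\,\mathcal L^*Z+2Z_xh\beta_xD\beta+(DZ)h\beta_x^2+ZN_0\Big). \tag{18}
$$

*Step 2.* By (3) and Lemma 5, on either type of cell
$$1+|h_t|+h_x^2\le\mu:=Ct^{-7/8}+k,\qquad\|k\|\le C.$$
Hardy's inequality $\|p/t\|\le2\|p_t\|$ gives $\|\mu p\|\le C|||p|||$. We also have $|\beta_t|\le C(|p_t|+\mu|p|)$ and $\beta_x^2\le C(p_x^2+\mu p^2)$. It follows that, with all norms taken on the cell,
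$$
\|\beta\|_\infty+\|\beta_t\|+\|\beta_x\|_4+\|\mu^{1/2}\beta_x\|\le C|||p|||,\qquad\|D(h\beta^2)\|\le C|||p|||^2 .
$$
Since $|h_x|\le\mu^{1/2}$ and $|Dh|\le\mu$, these bounds give $\|N_0\|_1\le C|||p|||^2$. Hölder's inequality in (18) now proves (17). ∎

**Theorem 2 (Threshold $3/4$).** *Assume A.3 and $s>3/4$. Then the cone condition holds in $H^s$. On a small ball, (2) is true with $\eta=C\|\widetilde\Pi-\Pi\|_X$.*

*Proof.* Uniqueness and differentiability follow from Lemma 4 and Proposition 1. Let $\Pi$ and $\widetilde\Pi=\Pi+\xi$ be smooth laws in $B_R$, and put $p_\vartheta=G'(\Pi+\vartheta\xi)\xi$. Lemmas 6 and 7 give
$$\|\partial_\vartheta p_\vartheta\|\le\gamma\|p_\vartheta\|,\qquad\gamma=C\|\xi\|_X .$$
By Gronwall's inequality, $w=G(\widetilde\Pi)-G(\Pi)=\int_0^1p_\vartheta\,d\vartheta$ satisfies $\|w-p_0\|\le(e^\gamma-1)\|p_0\|$. For small $R$ we obtain
$$\|w-p_0\|\le\frac{e^\gamma-1}{2-e^\gamma}\,\|w\| .$$
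Smooth laws are dense and $G$ is $C^1$, so the inequality extends to all of $B_R$. ∎

### 3.4 Concentration effect

Below each threshold, the cone condition is destroyed by perturbations that concentrate at a single value of the state.

**Theorem 3 (Sharpness).** *Let $\Pi_\dagger$ be smooth. The cone condition fails in $H^s$ in each of the following cases:*

i) *$s\le3/2$, and some level set of $u^\dagger$ has positive measure in $Q$;*

ii) *$s<5/4$, $d=1$, A.1 holds, and $u^\dagger$ is independent of $t$;*

iii) *$s<1$, A.2 holds, and $u^\dagger$ is independent of $x$ on a nonempty open subset of $Q$;*

iv) *$s<3/4$, and A.3 holds.*

*Proof.* Suppose that (2) holds with $\widetilde\Pi=\Pi_\dagger$ and some $\eta<1$ for all smooth $\Pi\in B_R$. For a profile $\psi\in C_c^\infty(\mathbb R)$ and a level $m$, put
$$\psi^\lambda=\psi(\lambda(\cdot-m)),\qquad\xi=A\psi^\lambda,\qquad w_A=G(\Pi_\dagger+\xi)-u^\dagger .$$
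Then $\|\psi^\lambda\|_{H^s}\le C\lambda^{s-1/2}$ for $\lambda\geq 1$, and

$$
\mathcal Hw_A+\kappa w_A=-\xi(u^\dagger+w_A),\qquad|\kappa|\le\|\Pi_\dagger'\|_{L^\infty}. \tag{19}
$$

Our supposition says that $\|w_A-A\partial_Aw_A\|\le\eta\|w_A\|$ whenever $\|\xi\|_X<R$. Integrating the resulting differential inequality for $\|w_A\|^2$ gives, for $0<A_0<A$,

$$
(A/A_0)^{1-\eta}\|w_{A_0}\|\le\|w_A\|\le(A/A_0)^{1+\eta}\|w_{A_0}\|. \tag{20}
$$

*Step 1: case i).* Let $S=\{u^\dagger=m\}$ have positive measure. For $n\ge1$, let $W^n$ solve
$$\mathcal HW+\Pi_\dagger'(u^\dagger)W+n\mathbf 1_S(W-1)=0$$
with zero data. Then $W^1\ne0$. By comparison, $0\le W^n\le L:=\exp(T\|\Pi_\dagger'\|_{L^\infty})$.

Fix $n$. There is a profile with $\psi(y)=y-1$ on $[0,L]$ and $n\|\psi\|_{\dot H^{3/2}}<R$. To see this, take $\psi_0\in C_c^\infty$ equal to the identity near zero. The dilates $\rho\psi_0((y-1)/\rho)$ have constant $\dot H^{3/2}$ norm and tend weakly to zero as $\rho\to\infty$. By Mazur's lemma, a convex combination of them will do.

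We have $\|\psi^\lambda/\lambda\|_{H^{3/2}}\to\|\psi\|_{\dot H^{3/2}}$. So for large $\lambda$, (20) applies with $A_0=1/\lambda$ and $A=n/\lambda$. By (19), the functions $\lambda w_{n/\lambda}$ are precompact in $C(\overline Q)$. By dominated convergence, every limit solves
$$\mathcal HW+\Pi_\dagger'(u^\dagger)W+n\mathbf 1_S\psi(W)=0,$$
whose unique solution is $W^n$. Likewise $\lambda w_{1/\lambda}\to W^1$. Thus $n^{1-\eta}\|W^1\|\le L|Q|^{1/2}$ for all $n$, a contradiction.

*Step 2: reduction in the other cases.* Let $s_*=5/4$, $1$ or $3/4$ be the threshold, and let $\nu=3-2s_*$. We shall choose $\psi$ and $m$ so that, for every $\varepsilon'>0$,

$$
\Big|\int_Q\psi^\lambda(u^\dagger)z\Big|\le C\lambda^{-1-\nu/2+\varepsilon'}\|z\|_{\mathcal W}\qquad(z\in\mathcal W,\ z(T)=0). \tag{21}
$$

By duality, $\|G'(\Pi_\dagger)\psi^\lambda\|\le C\lambda^{-1-\nu/2+\varepsilon'}$. Fix $0<\varepsilon<\min\{s_*-s,1/16\}$, and set
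$$A=\lambda^{\nu/2-1+\varepsilon},\qquad A_0=\lambda^{\nu/2-1-\varepsilon'} .$$
Then $A\psi^\lambda\to0$ in $H^s$, and $A_0\psi^\lambda\to0$ in $H^{s_*+\varepsilon'/2}$. Theorem 1 or 2, applied in the latter space, gives
$$\|w_{A_0}\|\le2A_0\|G'(\Pi_\dagger)\psi^\lambda\|\le C\lambda^{-2}.$$
Choose $\varepsilon'$ with $(1+\eta)(\varepsilon+\varepsilon')<2\varepsilon$. By (20), $w=w_A$ satisfies

$$
\|w\|=o(\lambda^{-2+2\varepsilon})=o(A^2\lambda^{-\nu}). \tag{22}
$$

It remains to prove (21) and to contradict (22).

*Step 3: case ii).* Here $\nu=1/2$ and $u^\dagger=u_0$. After a change of sign we may assume $m:=\max u_0>0$. Near each maximum point there is a smooth coordinate $\sigma(x)$ with $u_0=m-\sigma^2$.

Choose an even smooth $P\ne0$, supported in $1\le|\rho|\le2$, with $\int P'''(\rho)\rho^{-1}d\rho=0$. Define the profile by $\psi(-\rho^2)=P''(\rho)$ and $\psi=0$ on $(0,\infty)$. Then $\psi^\lambda(u_0)=\lambda^{-1}\partial_\sigma^2[P(\sqrt\lambda\sigma)]$. Two integrations by parts give (21). For a fixed smooth $z$ they give the better bound $C\lambda^{-3/2}$.

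The function $\psi'(-\rho^2)=-P'''/(2\rho)$ is even and has mean zero. It therefore equals $Y''$ for some $Y\in C_c^\infty(\mathbb R)$. Integration by parts and Poincaré's inequality yield
$$
\int YP''=\frac34\int\frac{P'^2}{\rho^2}-\frac32\int\frac{P^2}{\rho^4}\ge\Big(\frac3{16}-\frac3{2\pi^2}\Big)\int P'^2>0 .
$$

Take $0\le Z\in C_c^\infty(Q)$, supported in one coordinate patch and positive somewhere on $\{\sigma=0\}$. Put $y=A\sigma_x^{-2}Y(\sqrt\lambda\sigma)$. Since $A\lambda^{1/4}\to0$, the function
$$(\mathcal H^*+\kappa)\big(Z(1+y)\big)+Z\xi'(u_0)$$
is bounded in $L^2(Q)$. Test (19) with $Z(1+y)$ and expand $\xi(u_0+w)$ around $u_0$. The terms $\int Z\xi'(u_0)w$ cancel, leaving
$$
\Big|\int_QZy\,\xi(u_0)\Big|\le CA\lambda^{-3/2}+C\|w\|\big(1+A\lambda^2\|w\|+A^2\lambda^{3/4}\big).
$$
By (22), the right side is $o(A^2\lambda^{-1/2})$. The left side is asymptotic to a positive multiple of $A^2\lambda^{-1/2}\int YP''$. This is a contradiction.

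*Step 4: proof of (21) in cases iii) and iv).* Choose $(t_0,x_0)\in Q$ in the given open set in case iii), and on a curve of spatial critical points in case iv). Such a curve exists by Rolle's theorem and A.3. As $u^\dagger_t\ne0$ there, Sard's theorem lets us arrange that $m=u^\dagger(t_0,x_0)$ is nonzero and is a regular value of $u_0$. The set $\{|u^\dagger-m|\le C/\lambda\}$ then has measure $O(1/\lambda)$.

Take $\psi=\Psi''$ with $\Psi\in C_c^\infty$ and $\psi'=1$ on $[-1,1]$. Put $\zeta=\lambda^{-2}\Psi(\lambda(\cdot-m))$, so that $\zeta''=\psi^\lambda$.

A partition of unity provides smooth $a$ and $b$, supported in $[0,T]\times\Omega$, with $au^\dagger_t+b\cdot\nabla u^\dagger=1$ near $\{u^\dagger=m\}$. We can take $a=0$ near $t=0$ and $b=0$ near $\{\nabla u^\dagger=0\}$. For large $\lambda$,
$$
\int_Q\psi^\lambda(u^\dagger)z=-\int_Q\zeta'(u^\dagger)\big((az)_t+\nabla\cdot(bz)\big).
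$$
Since $\|\zeta'(u^\dagger)\|\le C\lambda^{-3/2}$, this proves (21) in case iii).

In case iv), a second integration by parts in $x$ bounds the $b$-term by $C\lambda^{-2}\|z\|_{\mathcal W}$. The operator $\partial_t$ commutes with $\mathcal H^{-1}$ on sources that vanish at $t=0$. The $a$-term therefore equals
$$
\int_Q\big(\partial_tK_{\zeta,u^\dagger}a-K_{\zeta,u^\dagger}a_t\big)\,\mathcal H^*z .
$$
By Lemma 4, its modulus is at most $C\|\zeta\|_{H^{3/4+\varepsilon'}}\|z\|_{\mathcal W}\le C\lambda^{-7/4+\varepsilon'}\|z\|_{\mathcal W}$. This is (21).

*Step 5: contradiction in cases iii) and iv).* Let $v=u^\dagger+w$, and let $\Xi=A\zeta'$, a primitive of $\xi$. Fix $\chi\in C_c^\infty(Q)$ equal to one near $(t_0,x_0)$. Testing (19) with $\chi^2v_t$ gives
$$
\int_Q\chi^2(\mathcal Hw+\kappa w)w_t+\int_Qw\,(\mathcal H^*+\kappa)(\chi^2u_t^\dagger)=\int_Q(\chi^2)_t\,\Xi(v).
$$
The first integral is at least $\frac12\|\chi w_t\|^2-C\|\nabla w\|^2-C\|w\|^2$. As $\xi$ is uniformly bounded, $\|\nabla w\|^2\le\|w\|\|\Delta w\|\le C\|w\|$. The second integral is $O(\|w\|)$, and $\|\Xi(v)\|_1\le CA\lambda^{-2}+CA\|w\|$. Hence, by (22),

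$$
\|\chi w_t\|^2\le C\|w\|+CA\lambda^{-2}=o(A^2\lambda^{-\nu}). \tag{23}
$$

Now take a box around $(t_0,x_0)$ of duration $c_1/\lambda$. Let its spatial radius be $c_1$ in case iii) and $c_1\lambda^{-1/2}$ in case iv). Its volume is comparable to $\lambda^{-\nu}$. For small $c_1$ we have $|u^\dagger-m|\le1/\lambda$ on it, and so $\xi'(u^\dagger)=A\lambda$.

Let $\varphi\ge0$ be a fixed bump function rescaled to this box. Test (19) with $\varphi_t$, and use $\int\mathcal Hw\,\varphi_t=\int w_t(\varphi_t+\Delta\varphi)$. This gives
$$
A\lambda^{1-\nu}\le C\Big|\int_Q\xi(u^\dagger)\varphi_t\Big|\le C\lambda^{1-\nu/2}\big(\|\chi w_t\|+A\lambda\|w\|\big).
$$
By (22) and (23), together with $\nu\le3/2$ and $\varepsilon<1/16$, the right side is $o(A\lambda^{1-\nu})$. This contradiction completes the proof. ∎

**Discussion (Origin of the exponents).** The four thresholds are given by one formula, $s_*=(3-\nu)/2$. In the proof, $\lambda^{-\nu}$ is the volume of the box around a critical point on which the state stays within $1/\lambda$ of its value. Motion of the critical value lowers the threshold by $1/2$. Curvature in one space dimension lowers it by $1/4$.

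## 4 Application to reaction law discovery

We use the following form of the Landweber convergence theorem [3], [4, Theorems 2.4 and 2.6]. Suppose $G$ is $C^1$, has bounded derivative, and satisfies (2) with $\eta<1/2$ on a ball around the initial guess. Suppose also that a solution exists in the concentric ball of half the radius. Then Landweber iteration with a small fixed step converges to a solution for exact data. With the discrepancy principle and a parameter $\tau>2(1+\eta)/(1-2\eta)$, it is a convergent regularization method.

**Corollary 1 (Landweber iteration for rough laws).** *Assume the hypotheses of Theorem 1 or Theorem 2, and fix $\tau>2$. Let $\Pi^0$ be sufficiently close to $\Pi_\dagger$ in $H^s$, and let $\mu>0$ be small. For data with $\|y^\delta-u^\dagger\|\le\delta$, stop the iteration*
$$\Pi^{j+1}=\Pi^j-\mu\,G'(\Pi^j)^*\big(G(\Pi^j)-y^\delta\big)$$
*when the residual first falls below $\tau\delta$. As $\delta\to0$, the outputs converge in $H^s$ to a law that equals $\Pi_\dagger$ on the range of $u^\dagger$.*

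*Proof.* Theorems 1 and 2 supply the hypotheses with arbitrarily small $\eta$. If $G(\Pi)=u^\dagger$, then $\Pi(u^\dagger)=\Pi_\dagger(u^\dagger)$ by (1). ∎

**Remark 1 (An unforced experiment with threshold $3/4$).** Let $\Omega=(0,1)$, $\phi=0$ and $u_0=\sin\pi x$. Let $\Pi_\dagger$ be smooth, with $\Pi_\dagger(0)=0$ and $\Pi_\dagger\ge0$ on $[0,1]$. This covers the Fisher, Lane–Emden and Zeldovich–Frank-Kamenetskii laws tested in [1], after a cutoff away from $[0,1]$.

The state is symmetric about $x=1/2$ and takes values in $[0,1]$. Hopf's lemma gives $u^\dagger_x(t,0)>0$. The strong maximum principle and Hopf's lemma, applied to $u_x^\dagger$, then give $u_x^\dagger>0$ on $[0,1/2)$ and $u^\dagger_{xx}(t,1/2)<0$. By (1), also $u_t^\dagger(t,1/2)<0$. So A.3 holds for every $T$. The cone condition holds for $s>3/4$ and fails for $s<3/4$.

**Remark 2 (The other thresholds occur).** Take $\Pi_\dagger=0$ and $\Omega=(0,1)$, prescribe $u^\dagger$, and set $\phi=\mathcal Hu^\dagger$. The state $\sin\pi x$ has threshold $5/4$. Next let $\chi$ be smooth and positive in $\Omega$, constant on a subinterval, with simple zeros at the endpoints. Then $(1+t)\chi(x)$ has threshold $1$, and $\chi(x)$ has threshold $3/2$. The range $s>1$ proposed in [1] is thus valid under A.2, but not for all experiments.

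## 5 Outlook

The regularity needed for the cone condition depends on how the observed state passes through its critical points. In one dimension, admissible laws may have less than one derivative in $L^2$. Several questions are not settled here.

- The endpoint $s=3/4$ under A.3 is open. The other three endpoints are decided by Theorems 1 and 3.
- For moving nondegenerate critical points in dimension $d\ge2$, we prove only that $s\ge1$ suffices. The volume count in Section 3.4 suggests that every $s>1/2$ does.
- Corollary 1 uses exact states. The bi-level schemes of [1, 2] also require assumptions on the lower level, which we have not verified for non-Lipschitz laws.

## References

[1] T. T. N. Nguyen, *Sequential bi-level regularized inversion with application to hidden reaction law discovery*, arXiv:2409.03834.

[2] T. T. N. Nguyen, *Bi-level iterative regularization for inverse problems in nonlinear PDEs*, Inverse Problems 40 (2024).

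[3] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. 72 (1995).

[4] B. Kaltenbacher, A. Neubauer, O. Scherzer, *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*, de Gruyter, 2008.

[5] R. Laister, J. C. Robinson, M. Sierżęga, *A necessary and sufficient condition for uniqueness of the trivial solution in semilinear parabolic equations*, arXiv:1701.04860.

[6] B. Kaltenbacher, T. T. N. Nguyen, O. Scherzer, *The tangential cone condition for some coefficient identification model problems in parabolic PDEs*, in: Time-dependent Problems in Imaging and Parameter Identification, Springer, 2021.

[7] B. Kaltenbacher, T. T. N. Nguyen, *Discretization of parameter identification in PDEs using neural networks*, arXiv:2108.10618.

[8] B. Kaltenbacher, W. Rundell, *On the identification of a nonlinear term in a reaction-diffusion equation*, arXiv:1905.12067.

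[9] C. Christof, J. Kowalczyk, *On the identification and optimization of nonsmooth superposition operators in semilinear elliptic PDEs*, arXiv:2306.05185.

[10] A. Rösch, *Fréchet differentiability of the solution of the heat equation with respect to a nonlinear boundary condition*, Z. Anal. Anwend. 15 (1996).

[11] P. Gurevich, S. Tikhomirov, *Uniqueness of transverse solutions for reaction-diffusion equations with spatially distributed hysteresis*, Nonlinear Anal. 75 (2012).

[12] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*, AMS, 1968.

[13] V. G. Maz'ya, I. E. Verbitsky, *The Schrödinger operator on the energy space: boundedness and compactness criteria*, Acta Math. 188 (2002).

[14] D. Dier, R. Zacher, *Non-autonomous maximal regularity in Hilbert spaces*, J. Evol. Equ. 17 (2017).
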